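# The Number of Restarts in the Lawson Algorithm for $L_p$ Approximation

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Background.** The purpose of this paper is to show that the $L_p$ version of the Lawson algorithm, due to Rice and Usow [10], can be restarted exponentially many times before it finds the best approximation. Section 2 develops the tools and Section 3 applies them to constants and straight lines. Section 4 treats restarts at the point of largest error, and Section 5 treats a version in which small weights are discarded.

Fix $2<p<\infty$ and put $\alpha=(p-2)/(p-1)$. Values $f_i$ on a set $X$ of $m$ points are approximated by $L(A,x)=\sum_{j=1}^n a_j\phi_j(x)$, with errors $e_i=f_i-L(A,x_i)$. A *run* of the algorithm starts from weights $w^1$ and repeats two steps.

a. *Choose $A_k$ to minimize $\sum w_i^ke_i^2$, and call its error $e^k$.*

b. *Take $w_i^{k+1}$ proportional to $(w_i^k|e_i^k|)^\alpha$, with $\sum w_i^{k+1}=1$.*

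A point whose error vanishes at some step is lost for the rest of the run. For a weight $w$ and a set $W\subset X$, write
$$\sigma(w)=\frac{[\min_A\sum w_ie_i^2]^{1/2}}{[\sum w_i^{p/(p-2)}]^{(p-2)/2p}},\qquad E(W)=\min_A\sum_W|e_i|^p .$$
Hölder's inequality gives $\sigma(w)^p\le E(\operatorname{supp}w)$. The following is contained in [10, Theorems 5 and 6].

THEOREM 1 (RICE AND USOW). *Let $\{\phi_j\}$ be a Tchebycheff set and $\sigma(w^1)>0$. A run converges to the best $L_p$ approximation on the support $W$ of a limiting weight $w^0$. If its error is nonzero at some $z\notin W$, and $u_z$ is the unit weight at $z$, then*
$$\sigma((1-\lambda)w^0+\lambda u_z)>\sigma(w^0)\tag{1}$$
*for all small $\lambda>0$. Restarting from such weights yields the best $L_p$ approximation on $X$ after finitely many runs.*

We call $\lambda\in(0,1)$ *admissible* if (1) holds. Finiteness is proved by noting that no set $W$ recurs, so there are fewer than $2^m$ restarts.

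One might expect much less. In Lawson's original $L_\infty$ algorithm [8], the limiting values of $\sigma$ increase and each is the minimax error on some $n+1$ points. Hence there are fewer than $\binom m{n+1}$ restarts, a polynomial number for fixed $n$. We show that finite $p$ behaves differently. In each of the following examples the first run starts from equal weights.

1. For approximation by *constants* on $12N+2$ points there can be $2^{N+3}-8$ restarts, if the $z$'s and the (arbitrarily small) $\lambda$'s are suitably chosen. Thus the worst case in Theorem 1, over sets of at most $m$ points, is $2^{\Theta(m)}$, already for $n=1$.
2. For approximation by *straight lines*, a suitable choice of the $z$'s gives at least $2^N$ restarts *whatever admissible $\lambda$'s are used*. Here $m=O(N^2)$, and $m=O(N)$ when $p$ is an integer.
3. If $z$ is always a point of *largest error*, there is a problem with $m=12N+3$ and $n=4N+1$ which takes exactly $2^{N+2}-4$ restarts, for all admissible $\lambda$'s. Its functions $\phi_j$ are not a Tchebycheff set. When weights below a sufficiently small tolerance are discarded, the lower bound persists on an open set of problems. This set includes problems satisfying the Haar condition on $X$.

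We know of no earlier lower bound on the growth of the number of restarts. Work after [10] has dealt with the rate of convergence [2], acceleration [6], and complex approximation [5]. Straszak and Vishnoi [11, Appendix A] give a single run which loses an essential point, in the dual form of the $L_\infty$ algorithm. Other reweighting methods for $L_p$ approximation have polynomial bounds [1].

Our examples are in the tradition of Klee and Minty [7]. The plan of traversing a smaller example, expelling its points and traversing it again is closest to that of De Loera, Haddock and Rademacher [3] for Wolfe's method; see also [4]. Those examples have growing dimension. Exponential behavior in fixed dimension is known for $k$-means [12]. The particular difficulty here is that a point leaves only when its error is exactly zero, at a finite step or in the limit. We must therefore arrange exponentially many exact interpolations.

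**2. The Restarting Procedure.** Call $W$ *determining* if the $\phi_j$ are linearly independent on $W$. Call it *stationary* if, in addition, the best $L_p$ approximation on $W$ has nonzero error at every point of $W$.

The first lemma is essentially the convergence theorem of [10]. We need it without the Tchebycheff hypothesis, so we give a short proof using the known dual form of the iteration (cf. [9]).

LEMMA 1. *Suppose that $\sigma(w^1)>0$ and that every $W$ with $E(W)\ge\sigma(w^1)^p$ is determining, as is automatic for a Tchebycheff set. Then $w^k$ and $A_k$ converge. The support $W$ of the limiting weight is stationary, and the limiting approximation is best on $W$. On $W$ the limiting weight is proportional to $|e|^{p-2}$, and $\sigma(w^k)^p$ is nondecreasing with limit $E(W)$.*

*Proof.* Put $q=p/(p-1)=2-\alpha$. Let $Y$ be the set of $y$ with $\sum y_if_i=1$ and $\sum y_i\phi_j(x_i)=0$ for all $j$. The vector
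$$y^k=w^ke^k\Big/\sum w_i^k(e_i^k)^2$$
minimizes $\sum y_i^2/w_i^k$ among the members of $Y$ supported in $\operatorname{supp}w^k$. By Hölder's inequality,
$$\sigma(w^k)^{-2}=\|w^k\|_{p/(p-2)}\sum (y_i^k)^2/w_i^k\ge\|y^k\|_q^2 .$$
Since $w^{k+1}$ is proportional to $|y^k|^\alpha$, the Pythagorean theorem gives
$$\sigma(w^{k+1})^{-2}=\|y^k\|_q^2-\|y^k\|_q^\alpha\sum\frac{(y_i^{k+1}-y_i^k)^2}{|y_i^k|^\alpha}\le\|y^k\|_q^2-\|y^{k+1}-y^k\|_2^2 ,$$
where the sum is over $\operatorname{supp}y^k$. Hence $\sigma(w^k)$ is nondecreasing, $y^k$ is bounded, and $y^{k+1}-y^k\to0$.

Let $y$ be a limit point, with support $W$. Then $E(W)^{1/p}\ge1/\|y\|_q=\lim\sigma(w^k)$, so $W$ is determining. The iteration is therefore continuous at $y$, and it fixes $y$. This says that $y$ is proportional to $|e|^{p-2}e$ on $W$. Thus $e$ is the error of the best $L_p$ approximation on $W$, it has no zero in $W$, and $E(W)^{1/p}=1/\|y\|_q$.

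In particular $W$ determines $y$, so there are only finitely many limit points. Since $y^{k+1}-y^k\to0$, there is just one. ∎

Small values of $\lambda$ are admissible at any stationary set. Indeed, at the restarting weight the squared numerator of $\sigma$ is at least $1-\lambda$ times its old value plus $\lambda e(z)^2+o(\lambda)$. The squared denominator is $1-\lambda$ times its old value plus $o(\lambda)$.

Under the hypothesis of Lemma 1, a restart from $W$ at $z$ ends at a stationary set $V$ with
$$V\subset W\cup\{z\},\qquad E(V)>E(W).\tag{2}$$
The next lemma lets us steer the procedure without knowing what happens inside a run.

LEMMA 2. *Let $\{\phi_j\}$ be a Tchebycheff set and let $W,W'$ be stationary. Suppose the best approximation on $W'$ has zero error on $W\setminus W'$. Then restarts at points of $W'$ lead from $W$ to $W'$, whatever admissible $\lambda$'s are used.*

*Proof.* Restart as long as some missing point of $W'$ has nonzero error. By (2) this stops, at a set $V\subset W\cup W'$.

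The best approximation on $V$ has zero error on $W'\setminus V$. Its sum of $p$th powers over $W'$ is therefore at most $E(V)\le E(W\cup W')=E(W')$. So it is also the best approximation on $W'$. Its error is nonzero on $V\cup W'$ and vanishes on both $W\setminus W'$ and $W'\setminus V$. Hence $V=W'$. ∎

For the rest of this section $n=1$ and $\phi_1>0$. We write the error of $c\phi_1$ at the $i$th point as $K_i(t_i-c)$, where $K_i=\phi_1(x_i)$. We call $t_i$ the *location* and $K_i^p$ the *mass* of the point. The best coefficient $c(W)$ on $W$, called its *center*, is the zero of the decreasing function
$$G_W(c)=\sum_W K_i^p|t_i-c|^{p-2}(t_i-c).$$
A set is stationary exactly when none of its points is located at its center.

LEMMA 3. *Let $W$ be stationary, and let $t$ lie strictly between $c(W)$ and $c(W\cup\{z\})$. There are arbitrarily small admissible $\lambda$ for which the restart at $z$ loses every point located at $t$.*

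*Proof.* We may assume $c(W)<t$. Take $\lambda_0$ so small that all of $(0,\lambda_0]$ is admissible. Let $c^k(\lambda)$ be the $k$th coefficient of the restarted run. It is continuous on $[0,\lambda_0]$, and $c^k(0)=c(W)$.

Suppose $c^k(\lambda_0)\le t$ for all $k$. At a point with $t_i>t$ the errors then stay away from zero. Hence $w_i^{k+1}\ge\kappa(w_i^k)^\alpha$ for some $\kappa>0$, and every such point of $W\cup\{z\}$ belongs to the final set $V$. It follows that $G_V(t)\ge G_{W\cup\{z\}}(t)>0$. This contradicts $c(V)\le t$.

So $c^k(\lambda_0)>t$ for some $k$, and $c^k(\lambda)=t$ for some $\lambda\in(0,\lambda_0)$. ∎

We must also make the first run lose many points. For prescribed numbers $c^1,\dots,c^J$, set
$$\omega_i^k=\prod_{l<k}|K_i(t_i-c^l)|^{\alpha^{k-l}},\qquad r_k(W)=\sum_W\omega_i^kK_i^2(t_i-c^k).$$
The exponents in $\omega_i^k$ add up to $\gamma_k=(p-2)(1-\alpha^{k-1})$.

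LEMMA 4. *For each $J$ there is an $\epsilon>0$ with the following property. Let $Z$ be a set of points whose locations all occur among $c^1,\dots,c^J$, and suppose $|c^k|<\epsilon$ and $|r_k(Z)|<\epsilon$ for $k\le J$. Then one can adjoin a set $B$ of $2J+2$ points with $c(B)=0$, so that the run on $Z\cup B$ from equal weights ends at a subset of $B$. On $B$ we have $\frac12\le|t_i|\le J+2$, and the $K_i$ may be prescribed arbitrarily within $\epsilon$ of $1$.*

*Proof.* Give $B$ the locations $-s$ and $u_s$, for $s=1,\dots,J+1$. Consider the $J+1$ equations
$$r_k(B)=-r_k(Z)\quad(k\le J),\qquad G_B(0)=0.$$
Regard the $c^k$, the numbers $r_k(Z)$, and the $K_i$ on $B$ as parameters. When these are respectively $0$, $0$ and $1$, a solution is $u_s=s$. The Jacobian with respect to $u$ then has rows $((1+\gamma)s^\gamma)_s$, for
$$\gamma=\gamma_1,\dots,\gamma_J,\ p-2.$$
These exponents are distinct, so this generalized Vandermonde matrix is nonsingular. The implicit function theorem gives a solution for all nearby parameters.

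By induction on $k$, the run has weights proportional to $\omega^k$ and coefficient $c^k$ for $k\le J$, since the $k$th equation is its normal equation. Every point of $Z$ is thus lost within $J$ steps. ∎

**3. Constants and Straight Lines.** Both examples use the same recursion. For $j=1,\dots,N$, *level $j$* consists of two quadruples $Q_j$ and $Q_j'$. Each quadruple has two points at $t_j$ and two at $-t_j$, with equal total mass on the two sides. Here $0<t_1<\dots<t_N<\frac12$. There is also a set $B$ from Lemma 4. After the first run, Lemma 2 brings us to $B$.

Let $U$ be the union of $B$ and some of the $Q_l$ with $l>j$. A *pass of order $j$* leads from $U$ to $U\cup Q_j\cup Q_j'$. For $j=1$ it is given by Lemma 2. For $j>1$ it has four parts:

1. Make a pass of order $j-1$.
2. Trade level $j-1$ for $Q_j$.
3. Make another pass of order $j-1$.
4. Trade level $j-1$ for $Q_j'$.

A *trade* is a sequence of restarts from $U\cup F$ to $U\cup Q$, where $F$ is level $j-1$ and $Q$ is the incoming quadruple. In part 4 we count $Q_j$ as part of $U$. All these sets have center $0$ and are stationary.

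Each restart brings in only one point. The number $R_j$ of restarts in a pass therefore satisfies $R_1\ge8$ and $R_j\ge2R_{j-1}+8$, whence
$$R_N\ge2^{N+3}-8.\tag{3}$$

It remains to carry out the trades. We write $t=t_{j-1}$ and let $F^\pm$ be the part of $F$ at $\pm t$. We label $Q_j=\{q_1,q_2,q_3,q_4\}$, with $q_1,q_4$ at $t_j$ and $q_2,q_3$ at $-t_j$. The quadruple $Q_j'$ is the mirror image of $Q_j$, and its trade is made with left and right interchanged.

THEOREM 2. *For every $N$ there is a problem of approximation by constants on $12N+2$ points with the following property. Starting from equal weights, the $z$'s and the admissible $\lambda$'s can be chosen so that there are at least $2^{N+3}-8$ restarts. The $\lambda$'s may be kept below any given positive bound.*

*Proof.* Take all $K_i=1$ and $J=2N$, and let $c^1,\dots,c^J$ list the numbers $\pm t_j$. If $Z$ is the union of the levels, then $|r_k(Z)|\le16Nt_N$. So Lemma 4 applies once $t_N$ is small, however the smaller $t_j$ are chosen. It supplies $4N+2$ further points.

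All the $G_W$ have a common Lipschitz constant $C\ge1$ on $[-1,1]$, depending only on $N$ and $p$. Choose the $t_j$ successively so that $Ct_{j-1}<t_j^{p-1}$.

For $U\cup F\cup\{q_1\}$ we have $G(0)=t_j^{p-1}$, so the center exceeds $t$. By Lemma 3, a restart at $q_1$ can be made to lose $F^+$. It then ends at a subset of
$$W=U\cup F^-\cup\{q_1,q_2\}.$$
Since $U\cup\{q_1,q_2\}$ has center $0$, we have $-t<c(W)<0$. Thus $W$ is stationary, and Lemma 2 takes us to it.

For $W\cup\{q_3\}$ we have $G(0)<-t_j^{p-1}$, so the center is less than $-t$. By Lemma 3, a restart at $q_3$ can be made to lose $F^-$. Lemma 2 then takes us to $U\cup Q_j$. This completes the trade, and (3) applies. ∎

Theorem 2 uses special values of $\lambda$. To dispense with them we make the centers fall exactly on the points to be removed. This imposes exponentially many equations, but they depend additively on the quadruples present.

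THEOREM 3. *For every $N$ there is a problem of approximation by $a_1+a_2x$ on $O(N^2)$ points of $[0,1]$ with the following property. Starting from equal weights, the $z$'s can be chosen (in the light of the preceding runs) so that there are at least $2^N$ restarts, whatever admissible $\lambda$'s are used. If $p$ is an integer, $O(N)$ points suffice. The implied constants depend only on $p$.*

*Proof.* We first build an example with $n=1$. Let $S$ be a large integer depending on $p$, and let $h>0$ be small, depending on $N$ and $p$. Put
$$t_j=hS^{2j},\qquad \pi_j=h^{1/2}S^j.$$
Give $q_1,q_2,q_3,q_4$ the masses
$$\pi_j,\quad \pi_j-4\pi_{j-1},\quad \pi_j+4\pi_{j-1},\quad \pi_j,$$
each divided by $t_j^{p-1}$. Then $G_{F^\pm}(0)=\pm4\pi_{j-1}$. There will also be *adjusting points*, all located at $0$.

*The first run.* Choose $k_0$ with $\alpha^{k_0}\le\frac13$. Prescribe $c^k=0$ for $k\le k_0$, followed by the $2N$ numbers $\pm t_j$. Since $c^1=0$, the adjusting points contribute nothing to any $r_k$. We may therefore choose them after $B$.

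For $k\le k_0$ the levels contribute zero, by symmetry. On the levels, $K_i=O(h^{3/(2p)-1})$ and $K_i(t_i-c^l)=O(h^{3/(2p)})$ as $h\to0$. For $k>k_0$ we have $\gamma_k\ge\frac23(p-2)$, and so
$$r_k(Z)=O\big(h^{3(2+\gamma_k)/(2p)-1}\big)=O(h^{1/p}).$$
Thus Lemma 4 applies for small $h$. By decreasing $h$ we also ensure that $|G_B(\pm t_{j-1})|\le\pi_j/S$ for all $j$.

*The trade.* We shall find sets $T,T'$ of adjusting points for which the following sets have the stated centers.

| Set | Center | Points removed |
|---|---|---|
| $U\cup F^-\cup\{q_1\}\cup T$ | $t$ | $F^+$ |
| $U\cup F^-\cup\{q_1,q_2\}$ | $0$ | $T$ |
| $U\cup\{q_1,q_2,q_3\}\cup T'$ | $-t$ | $F^-$ |
| $U\cup Q_j$ | $0$ | $T'$ |

Each set is then stationary, and the points removed lie at its center. Four applications of Lemma 2 give the trade.

The second and fourth centers are correct by the choice of masses. For the others, note that for $l\ge j$
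$$G_{Q_l}(\pm t)=\mp2\pi_l\big[(1+x)^{p-1}-(1-x)^{p-1}\big],\qquad x=S^{2(j-1-l)}.$$
The sum of the absolute values over $l\ge j$ is $O(\pi_j/S^2)$, with a constant depending only on $p$. Also $G_{F^-}(t)=-2^{p+1}\pi_j/S$. Without adjusting points, the first and third sets therefore have, respectively,
$$G(t)=\pi_j(1+O(1/S)),\qquad G(-t)=-\pi_j(1+O(1/S)).$$
A mass $\mu$ at $0$ contributes $\mp\mu t^{p-1}$ at $\pm t$. For large $S$, each of the two centers is thus made exact by a positive total mass at $0$.

Provide one point with the mass required when all $Q_l$ with $l>j$ are present. There are two trades at each level, so this takes four points for each $j$. If $Q_l$ is absent, the required mass increases by
$$\mu_{jl}=M_l\big[(S^{2(l-j+1)}+1)^{p-1}-(S^{2(l-j+1)}-1)^{p-1}\big],\qquad M_l=2\pi_l/t_l^{p-1}.$$
Provide one point of each mass $\mu_{jl}$. These $O(N^2)$ points supply every $T$ and $T'$.

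If $p$ is an integer, then so is $M_l/M_N=S^{(N-l)(2p-3)}$. Every sum of distinct $\mu_{jl}$ is then $M_N$ times an integer less than $2^{CN}$, where $C$ is an integer depending on $p$. In this case we replace the points of mass $\mu_{jl}$ by points of mass $2^rM_N$, $0\le r<CN$.

*Passage to straight lines.* We first make all the $K_i$ distinct. Split each point of a level into two points at the same location, with nearly equal masses having the original sum. An equal split multiplies each $r_k(Z)$ by a factor at most $2$. Hence Lemma 4 still applies when $h$ is small and the splits are nearly equal. Prescribe distinct $K_i$ on $B$, then choose the adjusting points and split them as well. Generic splits make all the $K_i$ distinct, and splitting changes none of the centers above.

Now take $X=\{\pm K_i\}$ and $f(\pm K_i)=\pm K_it_i$. On a symmetric set, with even weights, the best line is odd by uniqueness. So the first run reproduces the one above. Likewise, the symmetrized sets of the recursion are stationary and satisfy the hypothesis of Lemma 2. That lemma does not require the intermediate sets to be symmetric, and (3) follows. An affine change of variable places $X$ in $[0,1]$. ∎

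**4. Restarting at the Largest Error.** We now give an example in which every restart is forced, apart from ties. We describe each point by its error, an affine function of the parameters.

Let $1/\theta$ be a large integer depending only on $p$. In this section all implied constants depend only on $p$. The parameter vector $v$ consists of $s$ and $d_{jr}$, for $1\le j\le N$ and $1\le r\le4$. The *base* $B$ consists of $8N+3$ points with errors
$$2-s,\qquad 1+s,\qquad 1+s,\qquad 1\pm d_{jr}.$$
Define
$$\ell_N=\theta s,\qquad \ell_{j-1}=\theta(d_{j1}-d_{j2}+d_{j3}-d_{j4}),\qquad K_j=\theta^{2j-3N-2}.$$
*Level $j$* consists of four points $(j,r)$ with errors $K_{jr}(\ell_j-d_{jr})$, where
$$K_{j1}=K_{j2}=2K_j,\qquad K_{j3}=K_{j4}=K_j.$$
All coefficients are integers with $O(N)$ digits.

For $W\supset B$, let $P_W(v)=\sum_W|e_i|^p$ and let $v_W$ be its minimizer. At $v_B$ all $d_{jr}$ vanish and $s=s^*$, where
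$$(2-s^*)/(1+s^*)=2^{1/(p-1)}.$$
Thus $0<s^*<\frac12$, and we take $\theta\le s^*$. With $b=p(p-1)$, the Hessian of $P_B$ is at least $bI$, so
$$P_W(v)\ge E(W)+\tfrac b2|v-v_W|^2.\tag{4}$$
The function $g(d)=|1+d|^p+|1-d|^p-2$ satisfies $g(d)\ge bd^2/2$, and $g(d)=bd^2(1+O(d^2))$ near $0$.

LEMMA 5. *Let $U$ consist of $B$ and some points of levels above $j$. Put $\tau=\ell_j(v_U)$, and assume $|\tau|\le\theta$ and $K_j|\tau|\ge1/\theta$. Let $W$ consist of $U$, $k$ points of level $j$, and any points of lower levels. Then*
$$E(W)-E(U)=(k+O(\theta))b\tau^2.\tag{5}$$
*At $v_W$ we have $\ell_j=\tau(1+O(\theta))$. Moreover $d_{jr}=\tau(1+O(\theta))$ if $(j,r)\in W$, and $d_{jr}=O(\theta^{1/2}|\tau|)$ otherwise.*

*Proof.* At $v_U$ the parameters of level $j$ and below vanish. Change $d_{jr}$ to $\tau$ for $(j,r)\in W$. If $j>1$, change all four $d_{j-1,r}$ to the resulting value of $\ell_{j-1}$, which is at most $2\theta|\tau|$ in modulus. Every point of $W\setminus U$ now has zero error. Hence
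$$E(W)-E(U)\le(k+O(\theta^2))b\tau^2\le1.\tag{6}$$

By (4) applied to $U$, we have $|v_W-v_U|=O(|\tau|)$. This gives the estimate for $\ell_j$. By (6), the errors on $W\setminus U$ at $v_W$ are at most $1$ in modulus. So $|\ell_j-d_{jr}|\le1/K_j\le\theta|\tau|$ for $(j,r)\in W$. Finally,
$$E(W)\ge P_U(v_W)\ge E(U)+\sum_r g(d_{jr}).$$
The $k$ terms with $(j,r)\in W$ contribute $(k+O(\theta))b\tau^2$. Comparison with (6) gives (5) and the bound on the remaining $d_{jr}$. ∎

Taking $j=N$ gives $E(X)=E(B)+O(\theta^2)$ and $|v_X-v_B|=O(\theta)$. Each base error at $v_X$ therefore exceeds $\frac12$, and
$$E(X\setminus\{i\})<E(B)\qquad(i\in B).\tag{7}$$
So every set with $E(W)\ge E(B)$ contains $B$ and is determining. Lemma 1 and (2) apply to all restarts from sets containing $B$.

Let $k_j$ be the number of points of a set $W\supset B$ in level $j$. Call $W$ a *state* if two conditions hold:

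- At each level, the indices $r$ present form one of $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$, $\{1,2,3,4\}$.
- Whenever $k_j$ is even, all lower levels are empty.

The *word* of a state is $(k_N,\dots,k_1)$, and we order words lexicographically. Their number satisfies $\nu_N=2\nu_{N-1}+3$ with $\nu_0=1$, so it is $2^{N+2}-3$. The first word is that of $B$, and the last is $(4,0,\dots,0)$.

Call level $j$ *active* if $k_l$ is odd for all $l>j$. For such a level, let $\tau_j$ be the number $\tau$ of Lemma 5, with $U$ consisting of $B$ and the part of $W$ above level $j$. We have $\tau_N=\theta s^*$ and $K_N\tau_N\ge\theta^{-N}$. If $k_j$ is odd, Lemma 5 gives $|\tau_{j-1}|=\theta|\tau_j|(1+O(\theta^{1/2}))$. By induction the lemma applies at every active level, and for consecutive active levels
$$K_{j-1}|\tau_{j-1}|\ge K_j|\tau_j|/(2\theta).\tag{8}$$

We can now describe the errors at $v_W$.

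(i) *All errors in inactive levels vanish.* Suppose $k_j$ is even. The permutation $(12)(34)$ of the $d_{jr}$ then leaves $P_W$ unchanged, so $\ell_{j-1}(v_W)=0$ by uniqueness. The lower parameters occur only in the base, so they vanish too.

(ii) *A missing point $(j,r)$ of an active level has error of modulus $K_{jr}|\tau_j|(1+O(\theta^{1/2}))\ge\theta^{-N}/2$.* This follows from Lemma 5 and (8). The errors on $W$ itself are at most $3$.

Suppose $W$ is not the last state. By (8), a point $z$ of largest error lies in the lowest active level $j$ with $k_j<4$. It is one of $(j,1),(j,2)$ if either is missing. Add $z$ to $W$ and delete the levels below $j$. The resulting set $W'$ is a state with the next word.

LEMMA 6. *Let $W$ be a stationary state other than the last, and let $z,W'$ be as above. Suppose $V\subset W\cup\{z\}$ is stationary and $E(V)\ge E(W)$. Then either $V=W'$, or $V$ is a state with the same word as $W$ and $E(V)=E(W)$.*

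*Proof.* Any points deleted in forming $W'$ lie in inactive levels of $W'$. By (i) they have zero error at $v_{W'}$. So if $V\supset W'$, then $v_V=v_{W'}$ and $V=W'$.

Otherwise $V$ is contained in $V_1=(W\cup\{z\})\setminus\{i\}$ for some $i\in W'$, and $E(V_1)\ge E(W)$. By (7), $i$ is not in $B$. By (5), applied at the level of $i$, it is not in a level above $j$. Hence $i$ lies in level $j$.

Consider a permutation of the $d_{jr}$ which carries $\ell_{j-1}$ to $\pm\ell_{j-1}$. If the sign is negative, change the signs of all lower parameters as well. This transformation preserves $P_B$ and the moduli of the errors in all levels other than $j$. Both $(12)(34)$ and $(24)$ are of this kind. There are three cases.

First, if $i=z$, then $V_1=W$.

Second, suppose $i$ and $z$ have indices $\{1,2\}$ or $\{3,4\}$. Then $(12)(34)$ carries $W$ to $V_1$. So $V_1$ is a stationary state with the same word and the same value of $E$.

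In both these cases $V=V_1$, because removing a point from a stationary set strictly lowers $E$.

Third, suppose $i$ has index $1$ or $2$ and $z$ has index $3$ or $4$. We claim that $P_{V_1}$ is equivalent to $P_W$ with one coefficient $2K_j$ replaced by $K_j$. If $k_j=2$, there are no lower points and we simply interchange the two parameters. If $k_j=3$, we may assume by $(12)(34)$, applied separately to each set, that $W$ has indices $\{1,2,3\}$ and $V_1$ has indices $\{1,3,4\}$. The permutation $(24)$ then proves the claim. Since $W$ is stationary, the error which is halved is nonzero at $v_W$. Hence $E(V_1)<E(W)$, a contradiction. ∎

THEOREM 4. *In this problem, with $m=12N+3$ and $n=4N+1$, start from equal weights and always restart at a point of largest error. For all admissible $\lambda$'s and all ways of breaking ties, there are exactly $2^{N+2}-4$ restarts. Every run except the last ends with an $L_p$ error on $X$ more than $2^N$ times the best.*

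*Proof.* The first least-squares solution is $v=0$, so all the levels are lost at once. Thereafter $d_{jr}=0$ by symmetry. The normal equation for $s$ shows that, from the second step on, the weight of $2-s$ is $2^\alpha$ times that of each $1+s$. Hence $s=s^*$ from then on, and the first run ends at $B$.

By (2) and Lemma 6, each restart advances the word by exactly one place. By (i), the last state gives the best approximation on $X$.

By (ii), every earlier state has an error of at least $\theta^{-N}/2$. The best $L_p$ error is at most $P_X(0)^{1/p}=(8N+2^p+2)^{1/p}\le6^N$. The final assertion follows when $\theta<1/24$. ∎

**5. A Modification with a Tolerance.** A program may treat very small weights as zero, as in the filtering step of [13]. Suppose that after each step b, weights less than $\eta$ are set to zero and the rest are renormalized. The example then no longer depends on exact relations among the data $f_i$ and $\phi_j(x_i)$.

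THEOREM 5. *Fix $N$. For every sufficiently small $\eta>0$ there is a neighborhood of the data of Section 4 in which the following holds. Start the modified algorithm from equal weights, and restart at points of largest error with any admissible $\lambda$'s. Then each of the first $2^{N+2}-4$ runs ends with an $L_p$ error more than $2^N$ times the best.*

*Proof.* Write $\zeta=E^{1/p}$, and mark quantities for the perturbed data by a tilde. Choose $\delta>0$ so that distinct values of $\zeta$ differ by more than $3\delta$. We consider only data so close that $B$ is determining and $|\tilde\zeta-\zeta|<\delta$ on all subsets of $X$.

As an infimum of continuous functions, $\sigma$ is upper semicontinuous in the weights and data together. By (7) and compactness, there is a $\kappa>0$ such that, for nearby data,
$$\tilde\sigma(w)\ge\zeta(B)-2\delta\quad\text{implies}\quad w_i\ge\kappa\text{ on }B.$$
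On the weights with $w_i\ge\kappa$ on $B$, and a compact neighborhood of the data, $\tilde\sigma$ is uniformly continuous. For small $\eta$, discarding weights therefore changes $\tilde\sigma$ by less than $\delta/m$. A run discards positive weights at most $m$ times. So once $\tilde\sigma\ge\zeta(B)-\delta$, its later losses total less than $\delta$, and the run keeps $B$. Lemma 1 applies after the last discard.

In the unperturbed first run the weights on $B$ stay above a positive bound, and $\sigma(w^k)>\zeta(B)-\delta$ for some $k\ge2$. Take $\eta$ below that bound. For sufficiently close data, the levels are discarded after the first step and $\tilde\sigma>\zeta(B)-\delta$ at step $k$. Thus the first run again ends at $B$.

Now restart from a set $W$ which is a stationary state of the unperturbed problem, other than the last. For close data, a point $z$ of largest perturbed error is also a point of largest unperturbed error. The run ends at a set $V$ with $B\subset V\subset W\cup\{z\}$ and $\tilde\zeta(V)>\tilde\zeta(W)-\delta$. By the choice of $\delta$, this gives $\zeta(V)\ge\zeta(W)$.

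The limiting weights on $V$ are at least $\eta$ and are proportional to $|\tilde e|^{p-2}$. Hence the errors on $V$ have a positive lower bound depending on $\eta$. For close data, $V$ is therefore stationary for the unperturbed problem. By Lemma 6 it is a state, and the word advances by at most one place.

Only finitely many sets are involved. One neighborhood thus meets all these requirements and preserves the strict error estimate of Theorem 4. ∎

The data for which every $n\times n$ minor of $(\phi_j(x_i))$ is nonzero are dense. So Theorem 5 covers problems satisfying the Haar condition on $X$.

**6. Concluding Remarks.**

A. All restarts above use limiting weights, as in Theorem 1. We have not analyzed runs stopped after finitely many steps.

B. These are worst-case results for specially constructed data. They do not conflict with the report in [10] that restarts are rare in practice. They show that the finiteness statement there cannot be improved to a subexponential bound under its hypotheses.

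C. Two questions remain. We do not know whether $O(N)$ points suffice in Theorem 3 for noninteger $p$. Nor do we know whether restarting at the largest error can take exponentially many runs for a Tchebycheff set on an interval.
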